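# Distributionally Robust Traveling Salesman Tours: A Limit Theorem and a Planar Bound of 5/4 via Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust routing models replace the length of a tour by its Beardwood–Halton–Hammersley approximation and maximize that approximation over a Wasserstein ball. We study the worst case of the tour length itself, in the unit cube and for a ball of fixed positive radius. We show that the approximation identifies the correct variational problem, but in general not the correct constant. For arbitrarily dependent customers in the plane, the correct constant is that of Fejes Tóth's problem of 1940 on the longest optimal tour through $n$ points of the unit square. Using optimal transport, we show that any such points have a tour of length at most $1.25\sqrt n+O(n^{1/4})$. The best previous constant known to us is $1.3916$, from 1989. We also prove the conjectured constant $(4/3)^{1/4}\approx1.0746$, up to a boundary term, for vertex sets of triangulated polygons whose edge lengths differ by a factor of at most $\sqrt5-1$. The general conjecture remains open. For independent customers, we show that the classical constant is too small in dimension 24 and in all sufficiently large dimensions.

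*Key words:* distributionally robust optimization; Wasserstein distance; traveling salesman problem; power diagram; sphere packing

*MSC subject classification:* Primary: 90C27, 90C15; secondary: 52A40, 60D05

## 1. Introduction

Many planning problems in logistics require an estimate of routing cost before the customers are known. Let $\Xi=[0,1]^s$, $s\ge2$, carry the Euclidean metric, and put $\gamma=(s-1)/s$. Write $L(X)$ for the length of a shortest closed tour through a finite set $X$. Beardwood, Halton and Hammersley [5] proved that for independent customers with density $f$,

$$n^{-\gamma}\,\mathbb E L(\xi_1,\dots,\xi_n)\longrightarrow\beta_s\int_\Xi f^\gamma .$$

The constant $\beta_2$ is below $0.93$; see Dong and Cao [10] for recent bounds.

The density is rarely known. Fix a reference distribution $\nu$ on $\Xi$, an order $p\in[1,\infty)$ and a radius $\theta>0$, and let $\mathfrak M=\{\mu:W_p(\mu,\nu)\le\theta\}$ be the Wasserstein ball. Carlsson et al. [7] and Gao and Kleywegt [14, Section 4.6] solve the planar case of

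$$J(\theta):=\sup\Big\{\int_\Xi f^\gamma:\ f\text{ is a probability density},\ W_p(f,\nu)\le\theta\Big\}. \tag{1}$$

In (1), the limit in $n$ is taken before the worst case. A planner who must serve $n$ customers faces these operations in the opposite order, and the answer depends on the model of the customers.

**Independent customers.** If the customers are drawn independently from an unknown member of $\mathfrak M$, the worst-case cost is

$$v_n^{\rm ind}:=\sup_{\mu\in\mathfrak M}\mathbb E_{\mu^{\otimes n}}L .$$

The maximizing distribution may vary with $n$, so the theorem of [5] does not apply.

**Dependent customers.** Without independence, the worst-case cost is

$$v_n^{\rm dep}:=\sup\{\mathbb E_\pi L:\ \pi\text{ is a distribution on }\Xi^n\text{ with all marginals in }\mathfrak M\}.$$

Its deterministic counterpart is the robust program

$$v_n^{\rm rob}:=\sup\Big\{L(\xi_1,\dots,\xi_n):\ \tfrac1n\textstyle\sum_i\delta_{\xi_i}\in\mathfrak M\Big\}.$$

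If $\nu$ is an empirical distribution on $N$ points and $n=NK$, the feasible set here is, up to relabeling, the uncertainty set of [14, Corollary 1(iii)].

**Example 1.** Let $\nu$ be uniform on the unit square, so that $J(\theta)=1$. Spread $n$ customers over the square on a triangular lattice. Their empirical distribution belongs to $\mathfrak M$ for large $n$, and their spacing is $((4/3)^{1/4}-o(1))n^{-1/2}$. Hence $v_n^{\rm rob}\ge((4/3)^{1/4}-o(1))\sqrt n$, which exceeds $\beta_2J(\theta)\sqrt n$.

The relevant constants turn out to be

$$\alpha_s:=\limsup_{n\to\infty}n^{-\gamma}\max_{\xi\in\Xi^n}L(\xi),\qquad \beta_s^*:=\limsup_{n\to\infty}n^{-\gamma}\sup_\mu\mathbb E_{\mu^{\otimes n}}L,$$

where $\mu$ ranges over all distributions on $\Xi$.

Determining $\alpha_2$ is a classical problem going back to Fejes Tóth [12], and the triangular lattice is conjectured to be extremal. Few [13] obtained $\alpha_2\le\sqrt2$ in 1955 by traversing the square in strips. Karloff [17] refined this to $0.984\sqrt2<1.3916$ in 1989, and we know of no later improvement. Steele and Snyder [26] showed that $\alpha_s$ is a limit. Moran [20] and Goddyn [15] bounded it using packings and quantizers. For independent points, Rhee [22] found the leading term of $\beta_s$ as $s\to\infty$. Arlotto and Steele [1] showed that the theorem of [5] can fail for stationary ergodic sequences.

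### 1.1. Main Contributions

- **Tours from Optimal Transport.** We prove that $\alpha_2\le31/(14\sqrt\pi)<5/4$ (Theorem 1). This closes about 45% of the gap between Karloff's bound and the conjecture. We first transport the uniform distribution onto the customers and then draw parallel lines in the source of the transport. The expected length of the resulting walks is bounded by an identity that holds however the customers cluster.

- **The Sharp Constant for Nearly Uniform Triangulations.** We prove the conjectured inequality, up to a boundary term, for triangulated polygons whose edge lengths differ by a factor of at most $\sqrt5-1$ (Theorem 2). No lattice structure is assumed.

- **A Robust Limit Theorem.** For every $\nu$, $p$ and fixed $\theta>0$, both $v_n^{\rm dep}$ and $v_n^{\rm rob}$ are asymptotic to $\alpha_sJ(\theta)n^\gamma$, while $v_n^{\rm ind}$ is asymptotic to $\beta_s^*J(\theta)n^\gamma$ (Theorem 3).

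- **Failure of the Classical Constant under Independence.** We prove that $\beta_s^*>\beta_s$ for $s=24$ and for all sufficiently large $s$. We also express the asymptotics of their ratio through the sphere packing density (Theorem 4).

Section 2 collects the tools. Section 3 contains the planar bounds, and Section 4 treats the distributionally robust problems. Section 5 states what remains open. Technical proofs are in Appendix A.

## 2. Preliminaries on Tours and Transport

Throughout, $C$ denotes a constant that depends only on $s$ and may change from line to line. Any $k\ge1$ points of $\Xi$ have a tour of length at most $Ck^\gamma$ [13].

Suppose a connected multigraph has even degrees and contains $X$ among its vertices. Shortcutting an Euler circuit shows that its length is at least $L(X)$. The next two lemmas are standard consequences (cf. Redmond and Yukich [21]). A walk is allowed to be a single point.

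**Lemma 1.** *Suppose $X$ is covered by $k$ polygonal walks of total length $\Lambda$, and let $Y$ be the set of their endpoints. Then $L(X)\le\Lambda+2L(Y)$. If the walks lie in $\Xi$, then $L(X)\le\Lambda+Ck^\gamma$.*

**Lemma 2.** *Let $X\subset\Xi$ be finite, and put $\gamma'=(s-2)/(s-1)<\gamma$.*

*(i) If $\Xi$ is partitioned into $m^s$ cubes $Q$ of side $1/m$, then $L(X)\le\sum_QL(X\cap Q)+Cm^{s-1}$.*

*(ii) For any finite family of disjoint open cubes $R$ with sides $\ell_R$,*

$$L(X)\ge\sum_R\Big[L(X\cap R)-C\ell_R\big(1+\#(X\cap R)\big)^{\gamma'}\Big].$$

For a planar convex body $D$, let $|D|$ be its area, $P(D)$ its perimeter, and $w_D(\phi)$ its width in the direction $(\cos\phi,\sin\phi)$. We use four published results.

**(T1) Semi-discrete transport** [2]. For distinct $\xi_1,\dots,\xi_n\in\mathbb R^2$ there are numbers $\omega_j$ such that the convex polygons

$$D_j=\{z\in[0,1]^2:\ \langle z,\xi_j\rangle-\omega_j\ge\langle z,\xi_k\rangle-\omega_k\ \text{ for all }k\}$$

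all have area $1/n$. Sending $D_j$ to $\xi_j$ is a $W_2$-optimal transport from the uniform distribution.

**(T2) Cauchy's formula and Minkowski's inequality** [24]. We have $\int_0^\pi w_D=P(D)$. For bounded measurable $g\ge0$,

$$\Big(\int_0^\pi g\,w_D\Big)^2\ge2|D|\int_0^\pi\!\!\int_0^\pi g(\phi)g(\phi')\,|\sin(\phi-\phi')|\,d\phi\,d\phi'. \tag{2}$$

This is the mixed area inequality $V(D,Z)^2\ge|D||Z|$. Here $Z$ is the Minkowski integral of segments of length $g(\phi)\,d\phi$ perpendicular to $(\cos\phi,\sin\phi)$. Thus $V(D,Z)=\frac12\int gw_D$, and $|Z|$ is half the double integral.

**(T3) Rearrangement on a circle** [4]. Let $\kappa$ be a bounded nondecreasing function of distance on a circle. Among sets $E$ of given measure, an arc minimizes $\iint_{E\times E}\kappa$.

**(T4) Arborescences** [11], [25, Chapter 52]. Let $x_{jk}\ge0$ for $1\le j\le n$ and $0\le k\le n$, $k\neq j$. Suppose that $\sum_{j\in S,\,k\notin S}x_{jk}\ge1$ for every nonempty $S\subset\{1,\dots,n\}$. Then there is a random spanning tree on $\{0,\dots,n\}$, directed toward $0$, in which $k$ is the parent of $j$ with probability at most $x_{jk}$.

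## 3. Worst-case Tours in the Plane

In this section $s=2$.

### 3.1. General Point Sets

Fix distinct points $\xi_1,\dots,\xi_n\in\Xi$ and the cells $D_j$ of (T1). Put $P_j=P(D_j)$ and $d_{jk}=\|\xi_j-\xi_k\|$. For $j\ne k$, let $\ell_{jk}$ be the length of $D_j\cap D_k$. Let $\ell_{j0}$ be the length of $D_j\cap\partial\Xi$.

We prepare three lemmas. The first relates distances between customers to the geometry of their cells.

**Lemma 3.** $\displaystyle\sum_{1\le j<k\le n}\ell_{jk}d_{jk}\le2$.

*Proof.* Let $o$ be the center of the square, and let $\mathbf n$ denote an outer unit normal. For each $j$, we have $\int_{\partial D_j}\langle\xi_j-o,\mathbf n\rangle=0$.

On an edge shared with $D_k$, the normal of $D_j$ is $(\xi_k-\xi_j)/d_{jk}$. When we sum over $j$, that edge therefore contributes $-\ell_{jk}d_{jk}$. Hence

$$\sum_{j<k}\ell_{jk}d_{jk}=\sum_j\int_{D_j\cap\partial\Xi}\langle\xi_j-o,\mathbf n\rangle .$$

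The integrand is at most $1/2$, and $\partial\Xi$ has length $4$. ∎

**Lemma 4.** *There is a random spanning tree on $\{0,\dots,n\}$, directed toward $0$, in which $k$ is the parent of $j$ with probability at most $\ell_{jk}/P_j$.*

*Proof.* Let $S\subset\{1,\dots,n\}$ be nonempty. The boundary of $U=\bigcup_{j\in S}D_j$ has length $\sum_{j\in S,\,k\notin S}\ell_{jk}$.

For $j\in S$, every outward normal ray of $D_j$ meets $\partial U$. So the nearest-point projection onto $D_j$ maps $\partial U$ onto $\partial D_j$. This projection is 1-Lipschitz, and therefore $\partial U$ has length at least $\max_{j\in S}P_j$. It follows that $x_{jk}=\ell_{jk}/P_j$ satisfies the hypothesis of (T4). ∎

The third lemma controls how often parallel lines miss a cell, whatever its shape.

**Lemma 5.** *Let $\tau=3/25$, let $D$ be a planar convex body, and put $h=2(1+\tau)\sqrt{|D|/\pi}$. Then*

$$\int_0^\pi\big(h-w_D(\phi)\big)^+\,d\phi\le\tau P(D).$$

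**Theorem 1 (Planar upper bound).** *There is an absolute constant $C$ such that every set $X$ of $n$ points in the unit square satisfies*

$$L(X)\le\frac{31}{14\sqrt\pi}\sqrt n+Cn^{1/4}.$$

*In particular, $\alpha_2<1.2493$.*

**Remark 1 (Origin of the construction).** Following the Voronoi cells met by a line is an idea of Dobkin et al. [9]. Baccelli et al. [3] found the mean stretch $4/\pi$ of such paths for Poisson points. Ordinary Voronoi cells can be arbitrarily small, so lines can miss almost all of them. Transport cells retain the factor $4/\pi$, by Lemma 3, and have equal areas.

*Proof of Theorem 1.* Put $h=2(1+\tau)/\sqrt{\pi n}$.

**Step 1.** Follow random lines.

Draw a family of parallel lines at spacing $h$, with normal direction $\phi$ uniform on $[0,\pi)$ and an independent uniform offset. Almost surely, no line passes through a vertex of a cell. Each line that meets the square crosses a sequence of cells. Visiting the corresponding customers in that order gives a walk. There are at most $\sqrt2/h+1$ such walks.

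The lines cross a segment of length $\ell$ on average $2\ell/(\pi h)$ times. Each crossing of $D_j\cap D_k$ contributes $d_{jk}$ to a walk. By Lemma 3, the expected total length of these walks is

$$\frac2{\pi h}\sum_{j<k}\ell_{jk}d_{jk}\le\frac4{\pi h}. \tag{3}$$

**Step 2.** Bound the probability of missing a customer.

Given $\phi$, the lines miss $D_j$ with probability $(1-w_{D_j}(\phi)/h)^+$. By Lemma 5, the unconditional probability $q_j$ satisfies

$$q_j\le\frac{\tau P_j}{\pi h}. \tag{4}$$

**Step 3.** Attach the missed customers.

Draw the tree of Lemma 4 independently of the lines. Call $j$ a root if its parent is $0$, and make each root a one-point walk. Join every missed customer that is not a root to its parent by a doubled edge.

The doubled edges form a forest. In each component, following parents leads to a customer that is either visited in Step 1 or a root. The component can therefore be spliced into a walk at that customer. All customers are now covered.

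By independence, (4) and Lemma 3, the expected added length is at most

$$2\sum_{j}q_j\sum_{k\ne0,j}\frac{\ell_{jk}}{P_j}d_{jk}\le\frac{2\tau}{\pi h}\cdot2\sum_{j<k}\ell_{jk}d_{jk}\le\frac{8\tau}{\pi h}. \tag{5}$$

**Step 4.** Join the walks.

The isoperimetric inequality gives $P_j\ge2\sqrt{\pi/n}$. So the expected number of roots is at most $\sum_j\ell_{j0}/P_j\le2\sqrt{n/\pi}$, and the expected number of walks is $O(\sqrt n)$. Lemma 1, Jensen's inequality, (3) and (5) yield

$$L(X)\le\frac{4(1+2\tau)}{\pi h}+Cn^{1/4}=\frac2{\sqrt\pi}\cdot\frac{1+2\tau}{1+\tau}\sqrt n+Cn^{1/4}.$$

Finally, $(1+2\tau)/(1+\tau)=31/28$. ∎

### 3.2. Nearly Uniform Triangulations

For sufficiently regular point sets, every interior customer can be visited exactly once along edges of a triangulation. The expected cost of doing so can be computed one triangle at a time.

**Theorem 2 (Sharp constant).** *Let $\Omega$ be a simple polygon with area $|\Omega|$ and perimeter $B$. Suppose it has a triangulation with vertex set $X$, $\#X=n$, whose longest edge is at most $\sqrt5-1$ times its shortest edge. Then*

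$$L(X)\le(4/3)^{1/4}\sqrt{n|\Omega|}+\tfrac32B .$$

**Remark 2.** Large patches of the triangular lattice show that $(4/3)^{1/4}$ cannot be lowered. The hypothesis does not force degree six: regular fans of five or seven triangles have edge ratio below $1.18$. The mean edge weights in (7) below are, after summing over the two adjacent triangles, the normalized dihedral angles studied by Rivin [23]. Dillencourt and Smith [8] related these angles to Hamiltonicity.

*Proof of Theorem 2.* Scale so that all edge lengths lie in $[1,h]$, where $h=\sqrt5-1$. Since $h<\sqrt2$, all triangles are acute. Rotate the plane uniformly at random, and let $y$ denote the vertical coordinate. Almost surely, no edge is vertical.

**Step 1.** Assign a level to each triangle.

Exactly one vertex $v$ of a triangle $T$ has the property that the vertical line through it meets the interior of $T$. Call it the middle vertex. Put $\psi_T=y(v)/h+\frac12$ if the line enters $T$ above $v$, and $\psi_T=y(v)/h-\frac12$ otherwise.

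For a side $e$ of $T$, let $y(e)$ be the height of its midpoint. Put $g(T,e)=\psi_T-y(e)/h$ if $T$ lies above $e$, and $g(T,e)=y(e)/h-\psi_T$ otherwise.

Let $T$ have sides $a,b,c$ with opposite angles $\phi_a,\phi_b,\phi_c$. Suppose the middle vertex is opposite $a$, and the vertical ray into $T$ makes angle $t\in(0,\phi_a)$ with side $b$. Then

$$\begin{gathered}g(T,b)=\frac12-\frac{b\cos t}{2h},\qquad g(T,c)=\frac12-\frac{c\cos(\phi_a-t)}{2h},\\ g(T,a)=\frac{b\cos t+c\cos(\phi_a-t)}{2h}-\frac12 .\end{gathered} \tag{6}$$

The first two are nonnegative because $b,c\le h$. The third is concave in $t$. It is nonnegative at $t=0$, since

$$b+c\cos\phi_a=\frac{3b}2+\frac{c^2-a^2}{2b}\ge\frac{3b}2-\frac{h^2-1}{2b}\ge\frac{4-h^2}2=h .$$

By symmetry it is also nonnegative at $t=\phi_a$. Hence $g\ge0$ throughout.

**Step 2.** Round the levels.

Let $U$ be independent and uniform on $[0,1]$. Take an interior edge $e$, with $T$ above it and $T'$ below it. Then $\psi_T-\psi_{T'}=g(T,e)+g(T',e)\ge0$. Give $e$ the multiplicity

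$$\lfloor\psi_T+U\rfloor-\lfloor\psi_{T'}+U\rfloor .$$

This is a nonnegative integer whose mean over $U$ is $g(T,e)+g(T',e)$.

At an interior vertex, the triangles directly above and directly below have levels that differ by exactly $1$. The multiplicities of the edges leading to the right therefore telescope to $1$, and so do those of the edges leading to the left. Thus every interior vertex has degree two, and moving to the right from it leads to a boundary vertex.

Add the boundary cycle, which makes the multigraph connected. All vertices of odd degree lie on this cycle, and they can be paired along it at cost at most $B/2$. Since $g\ge0$ on boundary edges too, we obtain

$$L(X)\le\sum_T\sum_{e\subset T}|e|\,\mathbb Eg(T,e)+\tfrac32B .$$

**Step 3.** Average over the rotation.

The three angles of $T$ partition the unoriented directions, which have total measure $\pi$. Integrating (6) gives

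$$\mathbb Eg(T,a)=\frac{\phi_b+\phi_c-\phi_a}{2\pi}+\frac{(b+c)\sin\phi_a-a\sin\phi_b-a\sin\phi_c}{2\pi h}=\frac12-\frac{\phi_a}\pi, \tag{7}$$

because the second fraction vanishes by the law of sines.

**Step 4.** Compare with the area.

Let $\varrho$ be the inradius of $T$, so that $(b+c-a)/2=\varrho\cot(\phi_a/2)$. The function $\phi\cot(\phi/2)$ is concave on $(0,\pi)$. Summing over the three sides,

$$\sum_aa\Big(\frac12-\frac{\phi_a}\pi\Big)=\frac\varrho\pi\sum_a\phi_a\cot\frac{\phi_a}2\le\sqrt3\,\varrho .$$

Also $|T|=\varrho^2\sum_a\cot(\phi_a/2)\ge3\sqrt3\,\varrho^2$. So $T$ contributes at most $(|T|/\sqrt3)^{1/2}$. There are fewer than $2n$ triangles, and the Cauchy–Schwarz inequality bounds their total contribution by $(2n|\Omega|/\sqrt3)^{1/2}$. ∎

## 4. Applications to Distributionally Robust Routing

### 4.1. The Worst-case Tour Length

We return to general $s\ge2$.

**Theorem 3 (Robust limit theorem).** *For every distribution $\nu$ on $\Xi$, every $p\in[1,\infty)$ and every fixed $\theta>0$,*

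$$\lim_{n\to\infty}\frac{v_n^{\rm dep}}{n^\gamma}=\lim_{n\to\infty}\frac{v_n^{\rm rob}}{n^\gamma}=\alpha_sJ(\theta),\qquad\lim_{n\to\infty}\frac{v_n^{\rm ind}}{n^\gamma}=\beta_s^*J(\theta).$$

Combining this with Theorem 1 and Example 1 gives the following.

**Corollary 1.** *For $s=2$, under the assumptions of Theorem 3,*

$$1.0745\,J(\theta)<\lim_{n\to\infty}\frac{v_n^{\rm dep}}{\sqrt n}<1.25\,J(\theta).$$

**Remark 3.** Thus $\frac54J(\theta)\sqrt n$ is asymptotically a safe budget for the expected tour length under any dependence between customers. It exceeds the smallest safe budget by less than 17%. The number $J(\theta)$ is the quantity studied in [7, 14].

*Proof of Theorem 3.* The map $\mu\mapsto W_p^p(\mu,\nu)$ is convex, and the objective in (1) is concave and lies in $[0,1]$. So $J$ is a finite concave function of $\theta^p>0$, and hence continuous.

Partition $\Xi$ into cubes $Q$ of side $1/m$. Two distributions that give the same mass to every $Q$ are within $\sqrt s/m$ of each other in $W_p$. The density $f_\mu$ that equals $m^s\mu(Q)$ on $Q$ satisfies

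$$\int f_\mu^\gamma=\frac1m\sum_Q\mu(Q)^\gamma. \tag{8}$$

**Step 1.** Upper bounds.

Fix $\epsilon>0$. For some $C_\epsilon$, any $k$ independent and identically distributed points in $\Xi$ have expected tour length at most $(\beta_s^*+\epsilon)k^\gamma+C_\epsilon$.

Let $\mu\in\mathfrak M$, and condition on the number of customers in each cube. Lemma 2(i), scaling, Jensen's inequality and (8) give, uniformly in $\mu$,

$$\mathbb EL\le\frac{\beta_s^*+\epsilon}m\sum_Q\big(n\mu(Q)\big)^\gamma+O_{m,\epsilon}(1)\le(\beta_s^*+\epsilon)\,J\Big(\theta+\frac{\sqrt s}m\Big)n^\gamma+O_{m,\epsilon}(1).$$

Let $n\to\infty$, then $m\to\infty$ and $\epsilon\to0$.

For dependent customers, the same computation holds with $\alpha_s$ in place of $\beta_s^*$. In that case $\mu$ is the average of the marginals, which lies in $\mathfrak M$ by convexity. Randomly permuting a feasible configuration shows that $v_n^{\rm rob}\le v_n^{\rm dep}$.

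**Step 2.** Lower bound for independent customers.

Fix a small $\epsilon>0$. Choose a density $f$ and an integer $m$ with $\int f^\gamma\ge J(\theta)-\epsilon$ and $W_p(f,\nu)+\sqrt s/m<\theta$. Put $\pi_Q=\int_Qf$.

Choose a large $k$ and a distribution $\mu_0$ on the open unit cube with $\mathbb E_{\mu_0^{\otimes k}}L\ge(\beta_s^*-\epsilon)k^\gamma$. We take $k$ so large that $2/(\epsilon^2k)\le\epsilon$ and $C(1+2k)^{\gamma'}\le\epsilon k^\gamma$, where $C$ is the constant in Lemma 2(ii).

Split each $Q$ with $\pi_Q>0$ into $M_Q^s$ congruent cubes $R$, where

$$M_Q=\Big\lfloor\Big(\frac{n\pi_Q}{(1+\epsilon)k}\Big)^{1/s}\Big\rfloor .$$

Put a scaled copy of $\mu_0$ with mass $\pi_Q/M_Q^s$ in each $R$. The resulting distribution belongs to $\mathfrak M$.

For large $n$, the number of customers in $R$ is binomial with mean in $[(1+\epsilon)k,2k]$. By Chebyshev's inequality, it is at least $k$ with probability at least $1-\epsilon$. Adding customers cannot shorten a tour, so Lemma 2(ii) and Jensen's inequality give

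$$v_n^{\rm ind}\ge\big[(1-\epsilon)(\beta_s^*-\epsilon)-\epsilon\big]\,k^\gamma\sum_R\ell_R .$$

As $n\to\infty$,

$$k^\gamma\sum_R\ell_R=\frac{k^\gamma}m\sum_QM_Q^{s-1}\sim\Big(\frac n{1+\epsilon}\Big)^\gamma\frac1m\sum_Q\pi_Q^\gamma .$$

By (8) and concavity, $m^{-1}\sum_Q\pi_Q^\gamma\ge\int f^\gamma$. Letting $\epsilon\to0$ gives the bound.

**Step 3.** Lower bound for the robust program.

Repeat Step 2, replacing $\mu_0$ by a $k$-point configuration in the open unit cube with tour length at least $(\alpha_s-\epsilon)k^\gamma$. Place a scaled copy in each $R$. This uses at most $n\pi_Q$ points in $Q$.

Add further points so that there are $n$ in total and each $Q$ contains $n\pi_Q+O(1)$ of them. The empirical distribution is within $\sqrt s/m+o(1)$ of $f$, so it lies in $\mathfrak M$ for large $n$. The added points cannot shorten the tour, and Lemma 2(ii) applied to the copies finishes the proof. ∎

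### 4.2. Independent Customers in High Dimension

Among fixed densities, the uniform one maximizes $\int f^\gamma$. One might therefore expect $\beta_s^*=\beta_s$. We show that distributions supported on dense packings can produce longer tours.

Let $r_s$ be the radius of the ball of unit volume, and let $\Delta_s$ be the maximal sphere packing density in $\mathbb R^s$. Put $\rho_s=2\Delta_s^{1/s}r_s$. The largest number $N(t)$ of points of $\Xi$ with pairwise distances at least $t$ satisfies $N(t)\sim(\rho_s/t)^s$ as $t\to0$.

Rhee [22] proved that $\beta_s\sim r_s$. We need an explicit relative error of order $1/s$.

**Lemma 6.** *For $s\ge4$, we have $\beta_s\le4^{1/s}\dfrac s{s-3}\,r_s$.*

**Theorem 4 (Comparison with the classical constant).** *For $s\ge4$,*

$$\Big(1-\frac1s\Big)\Big(1-\frac3s\Big)\frac{2\Delta_s^{1/s}}{(2s)^{1/s}}\ \le\ \frac{\beta_s^*}{\beta_s}\ \le\ \frac s{s-1}\cdot\frac{2\Delta_s^{1/s}}{\Gamma(1+1/s)}. \tag{9}$$

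*Consequently $\beta_s^*/\beta_s=\big(1+O(s^{-1}\log s)\big)\,2\Delta_s^{1/s}$. Moreover, $\beta_{24}^*>1.09\,\beta_{24}$, and $\beta_s^*>\beta_s$ for all sufficiently large $s$.*

*Proof.* Let $\mu$ be uniform on $M=\lceil sn/2\rceil$ points with separation $(1-o(1))\rho_sM^{-1/s}$. The expected number of distinct points among $n$ draws is at least $n-n^2/(2M)\ge(1-1/s)n$. Hence

$$\beta_s^*\ge(1-1/s)(2/s)^{1/s}\rho_s .$$

Together with Lemma 6, this gives the left side of (9).

The right side follows from known bounds. Nearest-neighbor distances give $\beta_s\ge\Gamma(1+1/s)r_s$. A packing argument (cf. [20]) gives $\beta_s^*\le\alpha_s\le\frac s{s-1}\rho_s$, as follows. Scan the pairs of points by increasing distance, and keep an edge whenever the kept edges still form disjoint paths. After distance $t$, endpoints of different paths are more than $t$ apart, so at most $\min\{n,N(t)\}$ paths remain. The final path thus has length at most

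$$\int_0^{\sqrt s}\min\{n,N(t)\}\,dt=\Big(\frac s{s-1}\rho_s+o(1)\Big)n^\gamma .$$

The Leech lattice gives $\Delta_{24}\ge\pi^{12}/12!$. Hence $2\Delta_{24}^{1/24}>1.541$, and since $48^{-1/24}>0.851$, the left side of (9) exceeds $1.09$ at $s=24$.

For large $s$, the $s$th power of the left side is $(e^{-4}+o(1))\,2^s\Delta_s/(2s)$. This tends to infinity by the bound $2^s\Delta_s\ge(\frac12-o(1))s\log s$ of Campos et al. [6], or by Klartag's stronger bound $2^s\Delta_s\ge cs^2$ with an absolute $c>0$ [18]. ∎

## 5. Conclusions

Over a fixed Wasserstein ball, the worst-case tour length is asymptotically $J(\theta)n^\gamma$ times a constant. That constant depends only on the dimension and on whether the customers are independent. For dependent customers in the plane, a construction based on optimal transport places it below $5/4$.

We have not determined this constant. The conjectured value $(4/3)^{1/4}$ is proved only for the point sets of Theorem 2. Our general bound loses in two places: it doubles the edge to each missed customer, and it does not use the fact that the cells have about six sides on average. Whether $\beta_2^*=\beta_2$ also remains open.

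## Appendix A: Technical Lemmas and Proofs

*Proof of Lemma 1.* List the $2k$ endpoints, with multiplicity, in the order of an optimal tour of $Y$. Add this cycle to the walks, and add every second edge of the cycle once more. The resulting multigraph is connected and has even degrees. ∎

*Proof of Lemma 2.* Part (i) is Lemma 1 applied to the optimal tours in the $m^s$ cubes.

For (ii), let $\Lambda_R$ be the length of the part of an optimal tour of $X$ that lies in $R$. If the whole tour lies in $R$, then $L(X\cap R)=\Lambda_R$. Otherwise, $X\cap R$ is covered by at most $\#(X\cap R)$ arcs of the tour that run inside $R$ and end on $\partial R$.

These endpoints lie on $2s$ cubes of dimension $s-1$. They therefore have a tour of length at most $C\ell_R(1+\#(X\cap R))^{\gamma'}$. Apply Lemma 1, sum over $R$, and use $\sum_R\Lambda_R\le L(X)$. ∎

*Proof of Lemma 5.* Let $E=\{\phi\in[0,\pi):w_D(\phi)<h\}$ have measure $\pi q$, and put $g=\tau+\mathbb 1_E$. By Cauchy's formula, the claim is equivalent to

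$$\int_0^\pi g\,w_D\ge\pi qh. \tag{10}$$

The kernel $|\sin(\phi-\phi')|$ increases with distance on $\mathbb R/\pi\mathbb Z$. By (T3),

$$\iint_{E\times E}|\sin(\phi-\phi')|\ge2\int_0^{\pi q}(\pi q-t)\sin t\,dt=2(\pi q-\sin\pi q).$$

Since $\int_0^\pi|\sin(\phi-\phi')|\,d\phi'=2$, inequality (2) gives

$$\Big(\int_0^\p\!g\,w_D\Big)^2\ge4\pi|D|\Big(\tau^2+(1+2\tau)q-\frac{\sin\pi q}\pi\Big),$$

where the integral is over $[0,\pi]$. We have $(\pi qh)^2=4\pi|D|(1+\tau)^2q^2$. So (10) follows once we show that

$$\frac{\sin\pi q}\pi\le(1-q)\big(\tau^2+(1+\tau)^2q\big),\qquad0\le q\le1, \tag{11}$$

where $\tau^2=0.0144$ and $(1+\tau)^2=1.2544$.

All factors in the product formula for $\cos\pi(q-\frac12)$ lie in $[0,1]$. Keeping the first two gives

$$\sin\pi q\le4q(1-q)\Big(1-\frac{(2q-1)^2}9\Big).$$

If $q\ge3/4$, the last factor is at most $35/36$, and (11) holds because $\frac4\pi\cdot\frac{35}{36}<1.24$. If $q\le3/4$, we drop the last factor and use $(\frac4\pi-1.2544)q\le0.019\cdot\frac34<0.0144$. ∎

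*Proof of Lemma 6.* We combine greedy matching with a variance bound, in the spirit of Holroyd et al. [16].

Let $\eta$ be a Poisson process of intensity $n$ on the torus $\mathbb R^s/\mathbb Z^s$. For $t<1/2$, let $H_t=\{z:\|z\|\le t,\ z_1>0\}$, and put $u=n|H_t|=\frac n2(t/r_s)^s$.

Give every point an *exit* and an *entrance*. Scan the ordered pairs $(x,y)$ with $y-x\in H_t$ by increasing distance. Match the exit of $x$ with the entrance of $y$ whenever both are free. Let $F_t(\eta)$ be the set of points whose entrances remain free, and put $\delta(t)=\mathbb E\#F_t/n$. Free exits and free entrances are equally numerous.

**Step 1.** Add one point.

Add one vertex to a bipartite graph, and run the greedy procedure with and without it. At every stage, the two sets of free vertices differ by exactly one vertex. Indeed, the runs act differently only on an edge joining this extra vertex to another free vertex. That other vertex then becomes the extra one, in the other run.

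Consequently, adding an entrance leaves $F_t$ unchanged or adds one element. Adding an exit leaves it unchanged or removes one element. If the added exit stays free, $F_t$ is unchanged.

**Step 2.** Bound the free fraction.

Let $S_x=\#(F_t\cap(x+H_t))$. By stationarity, $\mathbb ES_0=\delta(t)u$. By Step 1, adding a point changes $S_x$ by at most one, and only for $x$ in a set of volume at most $2|H_t|$. The Poisson Poincaré inequality [19, Theorem 18.7] and stationarity give

$$\operatorname{Var}S_0\le n\int\mathbb E\big(S_0(\eta\cup\{z\})-S_0(\eta)\big)^2dz=n\,\mathbb E\int\big(S_x(\eta\cup\{0\})-S_x(\eta)\big)^2dx\le2u .$$

By the Mecke formula [19, Theorem 4.1], $\delta(t)$ is the probability that the exit of an added point at $0$ remains free. On this event, $F_t(\eta\cup\{0\})$ misses $H_t$. It also contains $F_t(\eta)$, as we see by adding the entrance first and then the exit. Hence Chebyshev's inequality gives

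$$\delta(t)\le\mathbb P(S_0=0)\le\frac2{\delta(t)^2u}.$$

Thus $\delta(t)\le\min\{1,(t_0/t)^{s/3}\}$, where $t_0=4^{1/s}r_sn^{-1/s}$.

**Step 3.** Build a tour.

Fix $K>1$ and stop at $T=Kt_0$, which is below $1/2$ for large $n$. The matched pairs form disjoint directed paths and cycles. Their expected total length is at most

$$n\int_0^T\delta(t)\,dt\le nt_0\,\frac s{s-3}.$$

Delete the arcs that cross the boundary of the unit cube. Their expected number is at most $2sTn=o(n)$. No cycle survives, because the first coordinate increases along each remaining arc. The expected number of paths is at most $nK^{-s/3}+o(n)$. Lemma 1 and Jensen's inequality yield

$$\mathbb EL(\eta)\le\Big(4^{1/s}\frac s{s-3}r_s+CK^{-s\gamma/3}+o(1)\Big)n^\gamma .$$

The left side is asymptotic to $\beta_sn^\gamma$. Let $n\to\infty$ and then $K\to\infty$. ∎
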